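\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\mI}{\mathcal I}
\newcommand{\E}{\mathrm E}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Bernstein--von Mises Theorem for Sparse Time-Varying Effects in Survival Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Cox models in which each covariate effect changes with time and vanishes over unknown periods. Soft-thresholding a smooth latent curve produces such effects, but inference is difficult because the likelihood is not smooth and the latent curve is unidentified wherever the effect is zero. We give the latent curves a fixed Gaussian prior, with no sparsity penalty, and find the limit of the entire posterior in total variation. If the effects meet zero with non-zero slope, the posterior merges with the Gaussian posterior of an oracle who knows the zero regions, conditioned on the true sign pattern. The number and order of the positive, negative and zero periods are therefore recovered exactly. Credible intervals collapse to $\{0\}$ in the zero regions and have frequentist coverage uniformly over time. The times at which effects start and stop have asymptotically normal estimates that converge at the minimax rate. One explicit factor, the same for all covariates and thresholds, makes the coverage asymptotically exact for these times and for the non-zero effects.
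\end{abstract}

\section{Introduction}

In the Cox model \cite{cox}, a risk factor multiplies the hazard by the same amount throughout follow-up. When this is implausible, the coefficients can be allowed to depend on time and estimated by splines \cite{zk} or kernels \cite{tzw}. Investigators then often want to know whether an effect is absent during some period, and when it starts or stops. A smooth estimate, which does not vanish on intervals, answers neither question.

Yang et al.\ (2022) \cite{ykl} addressed this by writing each coefficient as a soft-thresholded latent curve. They maximized a smoothed partial likelihood over splines and proposed sparse confidence intervals, which may consist of the single point zero. Their aim was to estimate effects, find zero regions and quantify uncertainty in one step, without a sparsity penalty. Their intervals rest on a normal approximation for the estimated latent curve. Inside a zero region, however, the latent curve can be changed without changing the distribution of the data, so it has no consistent estimator there. They did not prove that zero regions are recovered, and in their simulations with $n=5{,}000$ only 46\% to 79\% of the true zeros were estimated as zero. Inference on the ends of the zero regions was not considered.

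The closest other work is that of Kang et al.\ (2018) \cite{krs}, who introduced soft-thresholded Gaussian process priors for image regression and proved posterior consistency for estimation and selection; see also the latent threshold models of \cite{nw}. To our knowledge, neither a limiting distribution nor frequentist coverage has been established for such posteriors. Zero regions have also been estimated with sparsity penalties \cite{jwz,lcww}, and Li and Zhang (2026) \cite{lz} bounded their length by randomization tests. Thresholds and kinks of regression functions were treated in \cite{msbm,gtz,bh} by estimators built for that purpose. Gaussian approximations to posteriors are known for sparse linear models with priors on the support \cite{csv} and for smooth likelihoods \cite{sp}. They do not cover a likelihood that has kinks and is flat in infinitely many directions.

We show that the aim of \cite{ykl} is achieved if the latent curves are integrated against a Gaussian prior. Our main result identifies the posterior of all the curves, jointly and in total variation. It yields exact recovery of the sign patterns, valid sparse confidence intervals, and optimal inference for the times at which effects start and stop. The main obstacle is that a latent curve can leave the threshold band briefly to fit noise, and uniform bounds on the resulting gain in likelihood exceed its cost under the prior. We control these excursions by averaging over the data, after integrating out the non-zero effects exactly.

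Section~\ref{sec:methods} describes the model and the posterior. Section~\ref{sec:inference} states the limit theorems and the properties of the intervals, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the Appendix.

\section{Methods}\label{sec:methods}

\subsection{Model}

We observe $n$ independent copies $(T_i,\Delta_i,Z_i)$ of $(T,\Delta,Z)$. Here $T=T^u\wedge T^c$ is the minimum of a survival time and a censoring time, $\Delta=\mI(T^u\le T^c)$ is the death indicator, and $Z\in\mathbb R^p$. Time is scaled so that the study period is $[0,1]$, on which the hazard is
\[
\lambda(t\mid Z)=\lambda_0(t)\exp\{Z^\top\beta(t)\}.
\]
With $N_i(t)=\Delta_i\mI(T_i\le t)$ and $Y_i(t)=\mI(T_i\ge t)$, the log partial likelihood is
\[
\PL(\beta)=\sum_{i=1}^n\int_0^1\Big[Z_i^\top\beta(t)-\log\sum_{l=1}^nY_l(t)e^{Z_l^\top\beta(t)}\Big]dN_i(t).
\]
As in \cite{ykl}, we fix thresholds $\alpha_j>0$ and write
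\[
\beta_j(t)=\zeta\{\theta_j(t),\alpha_j\},\qquad \zeta(y,\alpha)=\operatorname{sgn}(y)(|y|-\alpha)_+ .
\]
The \emph{sign pattern} of $\beta_j$ is the ordered list of the signs $+,0,-$ that it takes on the maximal intervals of constant sign. The points separating these intervals are its \emph{transition times}. For example, a protective effect that starts late and wears off has pattern $(0,-,0)$ and two transition times.

\subsection{Estimation}

Fix an integer $r\ge2$. Under the prior $\Pi$, the curves $\theta_1,\dots,\theta_p$ are independent, the values $\theta_j^{(k)}(0)$, $0\le k<r$, are independent standard normal variables, and $\theta_j^{(r-1)}-\theta_j^{(r-1)}(0)$ is an independent standard Brownian motion. This is the smoothing spline prior of Wahba (1978) \cite{w78}, with $r=2$ corresponding to cubic splines. Other prior scales amount to rescaling the covariates. The Cameron--Martin space of $\Pi$ is the Sobolev space $\cH$ with norm
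\[
\|\psi\|_{\cH}^2=\sum_{k<r}|\psi^{(k)}(0)|^2+\int_0^1|\psi^{(r)}(t)|^2dt .
\]
Using the partial likelihood in place of a likelihood \cite{kalb}, we define the posterior
\[
d\Pi_n(\theta)\propto\exp\{\PL(\beta)\}\,d\Pi(\theta).
\]
Neither the prior nor the thresholds depend on $n$, and $\zeta$ is not smoothed.

We estimate the sign patterns by their posterior mode and scalar quantities by their posterior medians. For transition times we use the posterior conditional on the modal patterns.

\section{Inference}\label{sec:inference}

Let $\beta_0$ be the true coefficient. Denote by $\cS_j$ the closure of $\{t:\beta_{0j}(t)\ne0\}$, by $\cR_j=\{t:\beta_{0j}(t)=0\}$ the zero region, and by $\cT_j=\cS_j\cap\cR_j$ the set of transition times. Let $D(t)$ be the diagonal matrix with entries $\mI(t\in\cS_j)$. Let $\bar Z(t)$ be the average of the $Z_i$ with weights $Y_i(t)e^{Z_i^\top\beta_0(t)}$, and let $e(t)$ be its population version. Define
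\begin{align*}
I(t)&=\lambda_0(t)\,\E\big[Y(t)e^{Z^\top\beta_0(t)}\{Z-e(t)\}^{\otimes2}\big],\\
U(w)&=\sum_{i=1}^n\int_0^1w(t)^\top\{Z_i-\bar Z(t)\}\,dN_i(t),\\
(v,w)_n&=n\int_0^1v(t)^\top I(t)w(t)\,dt,\qquad\|w\|_n^2=(w,w)_n,
\end{align*}
and put
\[
m=r-\tfrac12,\qquad\gamma=\frac{2m}{2m+1}=1-\frac1{2r},\qquad\epsilon_n=n^{-m/(2m+1)}.
\]
We use the following conditions, with constants $C_0$, $L$ and $0<\kappa<\min_j\alpha_j$.
\begin{enumerate}[C1]
\item $T^u$ and $T^c$ are independent given $Z$, and $\Pr(T^c\ge1\mid Z)\ge1/C_0$.
\item $|Z|\le C_0$, the eigenvalues of $\operatorname{cov}(Z)$ are at least $1/C_0$, and $1/C_0\le\lambda_0\le C_0$ on $[0,1]$.
\item $\beta_{0j}=\zeta(\theta_{0j},\alpha_j)$ with $\theta_0\in\Theta(L,\kappa)$. This class consists of the $\theta_0$ with $\|\theta_0\|_{\cH}\le L$ such that $\big||\theta_{0j}(t)|-\alpha_j\big|\le\kappa$ implies $0<t<1$ and $|\theta_{0j}'(t)|\ge\kappa$.
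\item $I(t)$ is continuous.
\end{enumerate}
Conditions C1, C2 and C4 are of the usual kind \cite{ag}. Under C1--C3, the eigenvalues of $I(t)$ are bounded away from zero and infinity.

Condition C3 says that effects meet zero with non-zero slope. Suppose that $\beta_{0j}$ is continuous, its zero set is a finite union of intervals of positive length, it has $r$ square-integrable derivatives on the remaining intervals, and its slopes on those intervals are non-zero at the transition times. Then C3 holds for every choice of thresholds, with suitable $L$ and $\kappa$. Indeed, one can continue $\beta_{0j}\pm\alpha_j$ a short way into each zero interval by its Taylor polynomial and multiply by a cutoff function. Effects that vanish everywhere or nowhere are allowed. Uniform statements require some condition like C3, because a constant effect of size $o(n^{-1/2})$ cannot be distinguished from zero.

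\subsection{Asymptotic theory}

An oracle who knows the sets $\cS_j$, and the signs on them, can replace $\beta-\beta_0$ by $D(\theta-\theta_0)$. A quadratic expansion of the partial likelihood then gives the Gaussian measure
\[
dQ_n(\theta)\propto\exp\Big[U\{D(\theta-\theta_0)\}-\tfrac12\|D(\theta-\theta_0)\|_n^2\Big]d\Pi(\theta).
\]
It involves $\theta_0$ only through $D\theta_0$, which is determined by $\beta_0$. Let $\cA$ be the event that $\beta_j$ has the same sign pattern as $\beta_{0j}$ for every $j$.

\begin{theorem}\label{thm:main}
Under Conditions C1--C3, the following limits hold in probability, uniformly over $\theta_0\in\Theta(L,\kappa)$.
\begin{enumerate}[(a)]
\item $\Pi_n(\cA)\to1$, and $\Pi_n\{\|\beta-\beta_0\|_\infty\le\epsilon_n(\log n)^C\}\to1$ for some constant $C$.
\item $\|\Pi_n-Q_n(\cdot\mid\cA)\|_{\rm TV}\to0$.
\item The total variation distance between the laws of $(\theta_j|_{\cS_j})_{j\le p}$ under $\Pi_n$ and under $Q_n$ tends to zero.
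\end{enumerate}
\end{theorem}

By part (a), a posterior draw has no spurious period of effect, however short. By parts (b) and (c), the latent curves are asymptotically Gaussian where the effects are non-zero. Elsewhere they follow the prior, conditioned to join the visible pieces and to stay in the threshold band, much as unidentified parameters do in parametric models \cite{ms}. The restriction $r\ge2$ cannot be dropped. For $r=1$, a path that crosses a threshold does so infinitely often, so $\Pi_n(\cA)=0$ whenever $\beta_0$ has a transition.

Let $I_{\rm act}(t)$ be the submatrix of $I(t)$ indexed by the covariates with $t\in\cS_j$.

\begin{theorem}\label{thm:normal}
Suppose Conditions C1--C4 hold for a fixed $\theta_0$. Let $\chi$ be one of the following:
\begin{enumerate}[(i)]
\item $\beta_j(t)$, where $0<t<1$ and $\beta_{0j}(t)\neq0$;
\item the $k$th transition time of $\beta_j$, where $\beta_{0j}$ has at least $k$ transitions;
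\item $\int_0^t\beta_j(s)ds$, where $\beta_{0j}$ is not identically zero on $[0,t]$.
\end{enumerate}
Let $\chi_0$ be its true value and $\hat\chi$ its posterior median. There are constants $\sigma_n$ such that the posterior law of $(\chi-\hat\chi)/\sigma_n$ converges weakly to $N(0,1)$ in probability, and
\[
\frac{\hat\chi-\chi_0}{\sigma_n}\to_d
\begin{cases}N(0,\gamma)&\text{in cases (i) and (ii)},\\ N(0,1)&\text{in case (iii)}.\end{cases}
\]
In cases (i) and (ii), $\sigma_n/\epsilon_n$ has a finite positive limit. In case (i), if $t\notin\bigcup_l\cT_l$, then
\[
n^\gamma\sigma_n^2\to\frac{[I_{\rm act}(t)^{-\gamma}]_{jj}}{2r\sin\{\pi/(2r)\}} .
\]
In case (iii), $n\sigma_n^2\to\int_{[0,t]\cap\cS_j}[I_{\rm act}(s)^{-1}]_{jj}\,ds$.
\end{theorem}

None of these limits depends on the thresholds. The two explicit variances involve only the covariates that are active at each time. In particular, the variance in case (iii) is at most $\int_0^t[I(s)^{-1}]_{jj}ds$, the efficient variance in the model without zero regions \cite{mss}. The ratio $\gamma$ of sampling variance to posterior variance is familiar from smoothing splines \cite{w83,nychka,sc}. Theorem~\ref{thm:normal} shows that it also holds at a transition, where the latent curve is seen from one side only.

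\subsection{Sparse confidence intervals}

Let $\Phi$ be the standard normal distribution function and $z_{\xi/2}=\Phi^{-1}(1-\xi/2)$. For $z>0$, let $\CI(\chi;z)$ be the closed interval between the posterior $\Phi(-z)$ and $\Phi(z)$ quantiles of $\chi$. The posterior of $\beta_j(t)$ has an atom at zero, so its interval may be $\{0\}$ or have zero as an endpoint. These are the forms proposed in \cite{ykl}.

\begin{theorem}\label{thm:ci}
Suppose Conditions C1--C3 hold, and fix $z>0$ and $\xi\in(0,1)$.
\begin{enumerate}[(a)]
\item With probability tending to one, $\CI\{\beta_j(t);z\}=\{0\}$ for all $j$ and $t$ with $\dist(t,\cS_j)>\epsilon_n(\log n)^C$, and the interval excludes zero for all $j$ and $t$ with $\dist(t,\cR_j)>\epsilon_n(\log n)^C$. The largest length among the intervals for all $\beta_j(t)$ and all transition times is $O_p(\epsilon_n)$. These statements are uniform over $\Theta(L,\kappa)$.
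\item If $z=z_{\xi/2}$, then for every $\theta_0$ and $j$,
\[
\liminf_{n\to\infty}\ \inf_{0\le t\le1}\Pr\big[\beta_{0j}(t)\in\CI\{\beta_j(t);z\}\big]\ge1-\xi,
\]
and each transition time is covered with asymptotic probability at least $1-\xi$. If $z=(z_{\xi/2}^2+L^2)^{1/2}$, both statements hold uniformly over $\Theta(L,\kappa)$.
\item If C4 holds and $z=\gamma^{1/2}z_{\xi/2}$, the coverage in cases (i) and (ii) of Theorem~\ref{thm:normal} tends to $1-\xi$. In case (iii) this is true with $z=z_{\xi/2}$.
\end{enumerate}
\end{theorem}

Thus ordinary credible intervals are valid at all times, including times arbitrarily close to a transition. For the cubic spline prior, the factor in part (c) is $\sqrt3/2$. Our last result shows that the order $\epsilon_n$ cannot be improved.

\begin{theorem}\label{thm:lower}
Suppose Conditions C1 and C2 hold, $\theta_0\in\Theta(L/2,2\kappa)$, and $\chi$ is as in case (i) or (ii). Let $\xi<1/2$. There are $c>0$ and $\theta_{1n}\in\Theta(L,\kappa)$, with the same sign patterns as $\theta_0$, such that the following holds for large $n$. Every estimator of $\chi$ has error at least $c\epsilon_n$ with probability at least $1/4$ under $\theta_0$ or under $\theta_{1n}$. Every interval with coverage at least $1-\xi$ under both has length at least $c\epsilon_n$ with probability at least $c$ under $\theta_0$.
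\end{theorem}

\section{Discussion}\label{sec:discussion}

A fixed Gaussian prior on soft-thresholded curves recovers the zero regions of time-varying effects and gives valid sparse intervals. It also gives intervals of optimal order for the times at which effects start and stop. No penalty is needed because the prior assigns a fixed positive probability to staying inside the threshold band, whereas the data permit only excursions of vanishing height.

Our results concern the posterior, and we make no claim about the penalized maximizer of \cite{ykl}. The order $r$ and the dimension $p$ are fixed, and we do not adapt to unknown smoothness. Condition C3 excludes effects that approach zero tangentially. It also excludes sign changes without an intervening zero period, which no continuous latent curve can produce. The theory is asymptotic, and we have not studied finite-sample performance or posterior sampling.

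\section*{Appendix}

Constants $c,C>0$ depend only on $p,r,\alpha,C_0,L,\kappa$, and $n$ is large. The symbol $\Lambda$ denotes a power $(\log n)^C$ that may change from line to line. The powers $\Lambda_0,\Lambda_1,\dots$ are fixed in turn, and $\Lambda$ may depend on those already fixed. Condition C3 implies that the points of $\cT_j\cup\{0,1\}$ are at least $c$ apart and that
\begin{equation}\label{eq:margin}
\big||\theta_{0j}(t)|-\alpha_j\big|\ge c\min\{1,\dist(t,\cT_j)\}.
\end{equation}

Put $h=1/\lceil n^{1/(2r)}\rceil$, so that $nh^{2m+1}\asymp1$ and $h^m\asymp\epsilon_n$. Divide $[0,1]$ into \emph{cells} of length $h$. For a cell $b$, let $M_b=h^{-1/2}\max_j\operatorname{osc}_b\theta_j^{(r-1)}$. Write
\[
\phi=\theta-\theta_0,\qquad u=\beta-\beta_0,\qquad\ell=\PL(\beta)-\PL(\beta_0).
\]
A subscript $F$ restricts time integrals to $F$. The \emph{state vector} $x$ lists $\theta_j^{(k)}(t)$ for $j\le p$, $t\in\cT_j$ and $k<r$, and $x_0$ is its value at $\theta_0$. Its dimension is bounded. If there are no transitions, integrals over $x$ are omitted.

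We use the following standard facts.
\begin{enumerate}[(F1)]
\item A martingale started at zero, with jumps at most $a$ and predictable variation at most $v$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2v+2ay)\}$ \cite{vdg}.
\item $\Pi(\|\theta\|_\infty\le\epsilon)\ge\exp(-C\epsilon^{-1/m})$ for $0<\epsilon<1$ \cite[Section 4]{vvz}.
\item Shifting a symmetric set by $\psi$ multiplies its centered Gaussian measure by at least $e^{-\|\psi\|^2/2}$, where $\|\cdot\|$ is the Cameron--Martin norm.
\item If a set has Gaussian measure at least $1/2$, the Cameron--Martin distance to it exceeds $y$ with probability at most $e^{-y^2/2}$ \cite{borell}.
\end{enumerate}

\subsection*{Bounds for the partial likelihood}

Let $\Sigma(t)$ be the weighted covariance matrix associated with $\bar Z(t)$, and let $\cJ(dt)=\Sigma(t)\sum_idN_i(t)$. Regard $U$ as a vector measure in time. Its predictable covariance and the compensator of $\cJ$ both equal $nI_n(t)dt$, where $I_n$ is the empirical version of $I$. Let $\Omega_n$ be the event that $\sup_t|I_n(t)-I(t)|\le\Lambda n^{-1/2}$ and, for every interval $J$,
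\begin{equation}\label{eq:omega}
|U(J)|+\Big|\cJ(J)-n\int_JI\Big|\le\Lambda\{(n|J|)^{1/2}+1\}.
\end{equation}
Then $\Pr(\Omega_n)\to1$ uniformly. The first bound is the maximal inequality for the bounded VC-type classes $\{Y(t)e^{Z^\top v}Z^{\otimes k}:t\in[0,1],|v|\le C\}$, $k\le2$. For \eqref{eq:omega}, apply (F1) to the intervals with endpoints in $n^{-1}\mathbb Z$, and note that with probability tending to one each grid interval of length $1/n$ contains at most $\Lambda$ deaths.

\begin{lemma}\label{lem:lik}
Let $F$ be a union of $k$ cells, $a=\sup_F|u|$, and
\[
\Gamma_F=k^{1/2}\|u\|_{n,F}+k(1+a)+\sum_{b\subset F}M_b.
\]
On $\Omega_n$, for all $F$ and all $\theta\in C^{r-1}$,
\begin{align}
|U_F(u)|&\le\Lambda\Gamma_F,\label{eq:score}\\
\ell_F&\le\Lambda\Gamma_F-c\|u\|_{n,F}^2/(1+a),\label{eq:upper}\\
\big|\ell_F-U_F(u)+\tfrac12\|u\|_{n,F}^2\big|&\le\Lambda a(\|u\|_{n,F}^2+\Gamma_F)\quad\text{if }a\le1.\label{eq:quad}
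\end{align}
Bound \eqref{eq:score} remains true if, on each cell, some coordinates of $u$ are replaced by zero.
\end{lemma}

\noindent\textbf{Proof.} On a cell $b$, let $P_j$ be the Taylor polynomial of $\theta_j$ of degree $r-1$ at the left end. Then $|\theta_j-P_j|+h|\theta_j'-P_j'|\le\delta_b:=Ch^m(1+M_b)$. The derivative of $\zeta(\theta_j,\alpha_j)-\zeta(P_j,\alpha_j)$ is bounded almost everywhere by
\[
|\theta_j'-P_j'|+|P_j'|\,\mI\{||P_j|-\alpha_j|\le\delta_b\}.
\]
Since $P_j$ has at most $r$ monotone pieces, this bound has integral at most $C\delta_b$. The same argument applies to $\theta_0$. Hence $b$ splits into at most $C$ intervals $J$, on each of which $u$ is a polynomial plus a function whose supremum and total variation are at most $C\delta_b$. By equivalence of norms on polynomials, and because $(nh)^{1/2}h^m\le C$,
\[
\{(n|J|)^{1/2}+1\}\big(\sup_J|u|+\mathrm{TV}_Ju\big)\le C(\|u\|_{n,J}+a+1+M_b).
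\]
Integrate by parts on each $J$, use \eqref{eq:omega}, and sum by the Cauchy--Schwarz inequality. This gives \eqref{eq:score}, with or without deleted coordinates. Applied to $uu^\top$, the argument gives $|\int_Fu^\top d\cJ\,u-\|u\|_{n,F}^2|\le\Lambda a\Gamma_F$.

Next, $\ell_F=U_F(u)-\sum_i\int_FK_t(1)\,dN_i(t)$, where $K_t$ is the cumulant generating function of $u(t)^\top\{Z-\bar Z(t)\}$ in the weighted risk set. As in \cite{bach}, bounded covariates give $|K_t'''|\le CaK_t''$, so $e^{-Cas}K_t''(0)\le K_t''(s)\le e^{Cas}K_t''(0)$ for $s\ge0$. Therefore $K_t(1)\ge cK_t''(0)/(1+a)$, and $|K_t(1)-K_t''(0)/2|\le CaK_t''(0)$ if $a\le1$. Since $K_t''(0)=u^\top\Sigma u$, the other two bounds follow. $\blacksquare$

\begin{lemma}\label{lem:first}
There are a non-random set $\Theta_1$, with $\Pi_n(\Theta_1)\to_p1$, and a non-random union $W$ of at most $\Lambda$ cells, containing all times within $h$ of $\{0,1\}\cup\bigcup_j\cT_j$, such that on $\Theta_1$
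\[
\|u\|_n^2+\sum_bM_b^2\le\Lambda/h,\qquad\|u\|_\infty\le C,\qquad\sup_{W^c}|u|\le\Lambda h,\qquad|x|\le\Lambda,
\]
and $u_j=\phi_j$ on $\cS_j\setminus W$.
\end{lemma}

\noindent\textbf{Proof.} Under $\Pi$ the $M_b$ are independent and uniformly sub-Gaussian. By (F2) and (F3), the set $\{\|\phi\|_\infty\le h^m,\ \sum_bM_b^2\le C/h\}$ thus has prior mass at least $e^{-C/h}$. Lemma~\ref{lem:lik} then gives $\int e^\ell d\Pi\ge e^{-\Lambda/h}$ on $\Omega_n$. For fixed $\theta$, the partial likelihood ratio is a non-negative local martingale, so $\E e^\ell\le1$. Sets whose prior mass is negligible relative to $e^{-\Lambda/h}$ therefore have vanishing posterior mass. By Gaussian tail bounds we may assume that
\[
\sum_bM_b^2+\max_{k<r}\|\theta^{(k)}\|_\infty^2\le\Lambda/h.
\]

Put $y=h^{1/2}\|u\|_n$. Since $|\theta|\le|u|+C$, Taylor approximation on each cell gives $\|u\|_\infty\le C+Ch^{-1/2}\|u\|_2\le C(1+hy)$. By \eqref{eq:upper},
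\[
h\ell\le\Lambda(1+y)-cy^2/(1+hy).
\]
Comparing with the lower bound on $\int e^\ell d\Pi$, we may assume that $y\le\Lambda$, and hence that $\|u\|_\infty\le C$. These restrictions define $\Theta_1$.

Let $h\le t\le1-h$. On $[t-h,t+h]$, the curve $\theta_j$ is within $\Lambda h$ of an affine function. For $r=2$ this follows from $M_b\le\Lambda h^{-1/2}$, and for $r\ge3$ from the bound on $\theta''$. Also, $\beta_{0j}$ is within $Ch$ of a constant. Thus $u_j$ is within $\Lambda h$ of a monotone function, and $|u_j|\ge|u_j(t)|-\Lambda h$ on one half of the interval. Since $\|u\|_2^2\le\Lambda h^{2m}\le\Lambda h^3$, we obtain $|u_j(t)|\le\Lambda h$.

Let $W$ consist of the cells within $\Lambda h$ of $\{0,1\}\cup\bigcup_j\cT_j$, with this $\Lambda$ so large that, by \eqref{eq:margin}, $|\beta_{0j}|>|u_j|$ on $\cS_j\setminus W$. There $\beta_j$ and $\beta_{0j}$ have the same sign, so $u_j=\phi_j$.

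Finally, each $t\in\cT_j$ lies within $\Lambda h$ of a cell in $\cS_j\setminus W$. On that cell the Taylor polynomial of $\phi_j$ is bounded by $\Lambda h^{r-1}$, so its derivatives of order less than $r$ are bounded by $\Lambda$. Between the cell and $t$, the function $\theta_j^{(r-1)}$ changes by at most $\Lambda h^{1/2}\max_bM_b\le\Lambda$. Hence $|x|\le\Lambda$. $\blacksquare$

\subsection*{Gaussian reference measures}

For $V\in\{\emptyset,W\}$, put $D_V=D\,\mI(t\notin V)$ and
\[
q_V=U(D_V\phi)-\tfrac12\|D_V\phi\|_n^2,\qquad dQ_V\propto e^{q_V}d\Pi,
\]
so that $Q_\emptyset=Q_n$. Under $Q_V$, the process $\phi$ is Gaussian, with the non-random Cameron--Martin inner product $\langle g,\psi\rangle_V=\langle g,\psi\rangle_{\cH}+(D_Vg,D_V\psi)_n$. Its mean $\mu_V$ satisfies
\begin{equation}\label{eq:mean}
\langle\mu_V,g\rangle_V=U(D_Vg)-\langle\theta_0,g\rangle_{\cH}\qquad(g\in\cH).
\end{equation}
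Let $\|\psi\|_*$ be the supremum of the absolute values of the functionals
\begin{equation}\label{eq:star}
h^{k-m}\psi_j^{(k)}(t)\quad(k<r,\ t\in\cS_j),\qquad
\frac{\psi_j^{(r-1)}(t)-\psi_j^{(r-1)}(s)}{(|t-s|\vee h)^{1/2}}\quad(s,t\in[0,1]),
\end{equation}
and put $G(\Lambda)=\{\theta:\|\phi\|_*\le\Lambda\}$. Let $\omega_n$ be the product of $h^{m-k}$ over the coordinates $\theta_j^{(k)}(t)$ of $x$.

\begin{lemma}\label{lem:gauss}
(a) $\|\psi\|_*\le\Lambda\|\psi\|_W$ and $\|\psi\|_*\le C\|\psi\|_\emptyset$.
(b) For some $\Lambda_0$, with probability tending to one, $Q_V\{G(\Lambda_0)\}\ge1-1/n$ for both choices of $V$.
(c) The covariance matrix of $x$ under $Q_V$ has determinant at least $c\omega_n^2$.
\end{lemma}

\noindent\textbf{Proof.} (a) The second functional in \eqref{eq:star} is at most $\|\psi\|_{\cH}$. On an interval $J\subset\cS_j\setminus V$ of length $h$, Taylor approximation gives
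\[
|\psi_j^{(k)}|\le Ch^{-k}\big(h^{-1/2}\|\psi_j\|_{L^2(J)}+h^m\|\psi\|_{\cH}\big)\le Ch^{m-k}\|\psi\|_V.
\]
Each $t\in\cS_j$ lies in such an interval if $V=\emptyset$. If $V=W$, it lies within $\Lambda h$ of one, and a further Taylor expansion costs a factor $\Lambda$.

(b) By (a), the representer $g$ of each functional in \eqref{eq:star} satisfies $\|g\|_V\le\Lambda$ and $\|D_Vg\|_\infty\le\Lambda h^m$. By \eqref{eq:mean} and (F1), the functionals of $\mu_V$ are at most $\Lambda$ on any grid of polynomial size, with probability tending to one. In the dual norm they are H\"older-$1/2$ in $(s,t)$ with constant $n^C$, and $\|\mu_V\|_V\le n^C$ always. Hence $\|\mu_V\|_*\le\Lambda$. The functionals of $\phi-\mu_V$ form a centered Gaussian process with variances at most $\Lambda$ and $\delta$-covering numbers at most $(n/\delta)^C$. Dudley's bound and Gaussian concentration complete the proof.

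(c) Given a vector $y$, bumps of width $h$ at the transitions give a function $\psi$ with $\|\psi\|_V\le C|y|$ whose states are the coordinates of $y$ multiplied by $h^{m-k}$. The variance of a linear functional is its squared dual norm. The covariance of $x$ therefore dominates $c\operatorname{diag}(h^{2(m-k)})$. $\blacksquare$

\medskip
We next describe the curves in $G(\Lambda)$. Put $\eta=h^{1/(4m)}$ and define
\[
\cK_j=\{t:\dist(t,\cS_j)\ge\eta\},\qquad f_j^\circ=\beta_j\mI(t\in\cK_j),\qquad\cC=\{f^\circ=0\}.
\]
At distance $d$ from $\cS_j$, Taylor expansion gives $|\phi_j^{(k)}|\le\Lambda(h+d)^{m-k}$. Within $\eta$ of a point $t^*\in\cT_j$, we thus have $\theta_j'=\theta_{0j}'(t^*)+o(1)$. So $\theta_j$ crosses the threshold exactly once there, at a time $t^*(\theta)$ with
\begin{equation}\label{eq:cross}
t^*(\theta)-t^*=-\{1+o(1)\}\,\phi_j(t^*)/\theta_{0j}'(t^*).
\end{equation}
By \eqref{eq:margin} there is no other crossing in $\cS_j$. Consequently $G(\Lambda)\cap\cA=G(\Lambda)\cap\cC$, and on $G(\Lambda)$
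\begin{equation}\label{eq:decomp}
u=D\phi+f^\circ+\rho.
\end{equation}
Here $\rho_j$ vanishes outside the intervals between $t^*$ and $t^*(\theta)$. Each of these has length at most $\Lambda h^m$, and on it $\rho_j$ is monotone and bounded by $\Lambda h^m$.

Let $\theta^{\cS}=(\theta_j|_{\cS_j})_j$ and $\theta^{\cR}=(\theta_j|_{\cR_j})_j$. Each process $(\theta_j,\dots,\theta_j^{(r-1)})$ is Markov under $\Pi$, so $\theta^{\cS}$ and $\theta^{\cR}$ are independent given $x$. Write $\Pi_x$ for the conditional law of $\theta^{\cR}$. Since $q_V$ depends only on $\theta^{\cS}$, the same independence and the same conditional law hold under $Q_V$. On $G(\Lambda)$, the vector $x$ lies in a box $\cX$ centered at $x_0$ with sides $\Lambda h^{m-k}$.

\begin{lemma}\label{lem:band}
For all $x$ and $\delta>0$, $\Pi_x(0<\|f^\circ\|_\infty\le\delta)\le Ch^{-1/4}\delta$. Moreover, $\Pi_{x_0}(\cC)\ge c$ and $\sup_{x\in\cX}|\Pi_x(\cC)-\Pi_{x_0}(\cC)|\to0$.
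\end{lemma}

\noindent\textbf{Proof.} Given $x$, the prior process is $m_x+\tilde\theta$. Here $m_x$ is the interpolant of smallest $\cH$-norm, which is linear in $x$ and satisfies $\|m_x\|_{\cH}\le C|x|$. The centered Gaussian process $\tilde\theta$ has Cameron--Martin space $\cH_0$, the functions in $\cH$ with zero states.

For non-empty $\cK_j$, choose $\psi\in\cH_0$ with $\psi_j=1$ on $\cK_j$ and $\|\psi\|_{\cH}\le C\eta^{-m}=Ch^{-1/4}$. Then $\tilde\theta$ is a standard normal multiple of $\psi/\|\psi\|_{\cH}$ plus an independent process. Hence $\max_{\cK_j}\theta_j$ and $\min_{\cK_j}\theta_j$ have densities at most $Ch^{-1/4}$ under $\Pi_x$. This proves the first claim. It also gives $|\Pi_x(\cC)-\Pi_{x_0}(\cC)|\le Ch^{-1/4}|x-x_0|\le\Lambda h^{1/4}$ on $\cX$.

If $x=x_0$, each $\phi_j$ vanishes on $\cT_j$, so by \eqref{eq:margin} the event $\|\phi\|_{C^1}\le c'$ implies $\cC$ for a small constant $c'$. Also $\theta_0-m_{x_0}$ belongs to $\cH_0$ and has norm at most $L$. By (F3) and Anderson's inequality, $\Pi_{x_0}(\cC)\ge e^{-L^2/2}\,\Pi(\|\theta\|_{C^1}\le c')>0$. $\blacksquare$

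\subsection*{Excursions in the zero regions}

For a bounded function $f$, put $X_V(f)=U(f)-(f,D_V\phi)_n-\frac12\|f\|_n^2$, so that
\[
U(D_V\phi+f)-\tfrac12\|D_V\phi+f\|_n^2=q_V+X_V(f).
\]
The next lemma bounds the average gain in likelihood from a spurious effect $f$.

\begin{lemma}\label{lem:average}
Let the function $f$ and the event $B$ depend only on $\theta^{\cR}$, and not on the data. Suppose that $\|f\|_\infty\le\Lambda h$ and $\|f\|_n^2\le\Lambda/h$ on $B$. Then
\[
\E\Big\{\mI(\Omega_n)\int_Be^{X_V(f)}dQ_V\Big\}\le\frac C{\omega_n}\int dx\int_B\exp(\Lambda h\|f\|_n^2)\,d\Pi_x .
\]
\end{lemma}

\noindent\textbf{Proof.} Fix $\theta^{\cR}$, and with it $x$ and $f$. Define the non-random $g\in\cH$ by $\langle g,\psi\rangle_V=(f,D_V\psi)_n$ for all $\psi$, and put $w=f-D_Vg$. Then
\begin{equation}\label{eq:pyth}
\|w\|_n^2=\|f\|_n^2-2\|g\|_V^2+\|D_Vg\|_n^2=\|f\|_n^2-\|g\|_V^2-\|g\|_{\cH}^2 .
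\end{equation}
With $f$ held fixed, $(f,D_V\phi)_n$ is normal under $Q_V$, with mean \eqref{eq:mean} and variance $\|g\|_V^2$. Tilting $Q_V$ by $e^{-(f,D_V\phi)_n}$ leaves its covariance unchanged. By Lemma~\ref{lem:gauss}(c), the tilted density of $x$ is thus at most $C/\omega_n$. If $\pi_V$ is the density of $x$ under $Q_V$, this gives
\begin{align*}
\pi_V(x)\,\E_{Q_V}\{e^{X_V(f)}\mid x\}
&\le\frac C{\omega_n}\exp\big\{U(w)+\langle\theta_0,g\rangle_{\cH}+\tfrac12\|g\|_V^2-\tfrac12\|f\|_n^2\big\}\\
&=\frac C{\omega_n}\exp\big\{U(w)-\tfrac12\|w\|_n^2+\langle\theta_0,g\rangle_{\cH}-\tfrac12\|g\|_{\cH}^2\big\}\\
&\le\frac C{\omega_n}\,e^{L^2/2}\exp\big\{U(w)-\tfrac12\|w\|_n^2\big\}.
\end{align*}
By \eqref{eq:pyth}, both $\|w\|_n$ and $\|g\|_V$ are at most $\|f\|_n$. Lemma~\ref{lem:gauss}(a) then gives $\|w\|_\infty\le\|f\|_\infty+\Lambda h^m\|f\|_n\le\Lambda h$.

Let $\lambda_i$ be the intensity of $N_i$ and $y_i=w^\top(Z_i-\bar Z)$, so that $\sum_iy_i\lambda_i=0$. The exponential supermartingale gives
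\[
\E\exp\Big\{U(w)-\sum_i\int(e^{y_i}-1-y_i)\lambda_i\,dt\Big\}\le1.
\]
On $\Omega_n$ the subtracted term is at most $\frac12(1+\Lambda h)\|w\|_n^2$. Hence
\[
\E\big[\mI(\Omega_n)\exp\{U(w)-\tfrac12\|w\|_n^2\}\big]\le\exp(\Lambda h\|f\|_n^2).
\]
Integrate over $B$ against the non-random measure $d\Pi_x\,dx$, using conditional independence and Tonelli's theorem. $\blacksquare$

\medskip
From now on, $f_j=\beta_j\mI(t\in\cR_j\setminus W)$, and $\nu$ is the number of cells on which $f$ is not identically zero.

\begin{lemma}\label{lem:visits}
For $k\ge1$, put $H=\Lambda k^{1/2}$. Let $B_k$ be the event that $\nu=k$, $\|f\|_n\le H$, and
\[
|\theta_j^{(r-1)}(t)-\theta_j^{(r-1)}(s)|\le H(|t-s|\vee h)^{1/2}\qquad(j\le p;\ s,t\in\cR_j).
\]
Then $\Pi(B_k)\le\Lambda\exp(-k^{2/3}/\Lambda)$.
\end{lemma}

\noindent\textbf{Proof.} We may assume that $k$ is large. For an index $j$, a level $a=\pm\alpha_j$ and a scale $d=2^ih\le1$, call a multiple $t\in[0,1]$ of $d$ a \emph{visit} if $|\theta_j(t)-a|\le CHd^m$. We claim that on $B_k$ some triple $(j,a,d)$ has at least $ck/\log n$ visits.

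For some $j$, $a$ and component of $\cR_j$, either $ck$ cells contain a root of $\theta_j-a$, or $f_j=\theta_j-a$ throughout $ck$ cells. In the second case, Taylor approximation and $\|f\|_n\le H$ show that the left end of each such cell is a visit at scale $h$. In the first case, select $ck$ roots at least $h$ apart and group them into disjoint blocks of $r$ consecutive roots. For some scale $d$, at least $ck/\log n$ blocks have length in $[d,2d)$. By Rolle's theorem, $\theta_j-a$ and its first $r-1$ derivatives each vanish somewhere in such a block. Repeated integration gives $|\theta_j-a|\le CHd^m$ on the block, which therefore contains a visit. This proves the claim.

Given the path up to $t$, the value $\theta_j(t+ld)$ is normal with standard deviation $c(ld)^m$. Since $m\ge3/2$, the conditional expected number of visits after any visit is at most
\[
\sum_{l\ge1}\min(1,CHl^{-m})\le CH^{1/m}\le\Lambda k^{1/3}.
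\]
By Markov's inequality, each further batch of $\lceil2\Lambda k^{1/3}\rceil$ visits has conditional probability at most $1/2$. Iterate this bound and sum over the $O(\log n)$ triples. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}:

We work on $\Omega_n$ and the event of Lemma~\ref{lem:gauss}(b). By Lemma~\ref{lem:band}, $Q_V\{G(\Lambda_0)\cap\cC\}\ge c$ for both choices of $V$. On $G(\Lambda_0)\cap\cC$, decomposition \eqref{eq:decomp} gives $\|u\|_\infty\le\Lambda h^m$, and $u=D_W\phi$ off $W$. Applying Lemma~\ref{lem:lik} on $W$ and on $W^c$ gives $\ell-q_W\ge-\Lambda$ on this set. Hence
\begin{equation}\label{eq:denom}
\int e^{\ell-q_W}dQ_W\ge e^{-\Lambda}.
\end{equation}

\emph{Step 1: a bound in terms of $\nu$.} Let $\Xi$ be the $\|\cdot\|_W$-distance from $\theta$ to $G(\Lambda_0)$. By (F4), $Q_W(\Xi>y)\le e^{-y^2/2}$. For every union $F$ of $k$ cells,
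\begin{equation}\label{eq:xi}
\|\phi\|_*\le\Lambda(1+\Xi),\qquad\|D_W\phi\|_{n,F}\le\Lambda k^{1/2}+\Xi,\qquad\sum_{b\subset F}M_b\le\Lambda k+k^{1/2}\Xi.
\end{equation}
The last bound uses $\sum_bM_b^2\le\|\psi\|_{\cH}^2$ when the $M_b$ are computed from $\psi\in\cH$.

On $\Theta_1$ we have $u=D_W\phi+f$ off $W$. Apply \eqref{eq:quad} on $W^c$, where its right side is at most $\Lambda$, and apply \eqref{eq:upper} on $W$. This gives
\begin{equation}\label{eq:env1}
\ell-q_W\le X_W(f)+\Lambda(1+\Xi)-c\|u\|_{n,W}^2 .
\end{equation}
Let $F$ be the union of the $\nu$ cells that support $f$. By \eqref{eq:score} and \eqref{eq:xi},
\[
|U(f)|\le\Lambda\{\nu+\nu^{1/2}(\|f\|_n+\Xi)\}.
\]
At each time, $f$ and $D_W\phi$ have disjoint sets of non-zero coordinates. Since the eigenvalues of $I(t)$ lie in $[c,C]$, there is a constant $c_1>0$ with
\[
|(f,D_W\phi)_n|\le\tfrac12(1-c_1)\big(\|f\|_n^2+\|D_W\phi\|_{n,F}^2\big).
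\]
Put $\mathcal E=\|f\|_n^2+\|u\|_{n,W}^2+\Xi^2$. Inserting the last two bounds in \eqref{eq:env1} and using Young's inequality, we find a constant $c_2>0$ such that
\[
\ell-q_W\le\Lambda(\nu+1)-c_2\mathcal E+\tfrac12(1-c_2)\Xi^2\qquad\text{on }\Theta_1.
\]
The exponential of the last term has bounded $Q_W$-integral. By \eqref{eq:denom}, the event $\mathcal E>\Lambda_1(\nu+1)$ therefore has vanishing posterior mass if $\Lambda_1$ is a large enough power of $\log n$.

\emph{Step 2: there are few excursions.} Consider the part of $\Theta_1$ where $\nu=k\ge1$ and $\mathcal E\le\Lambda_1(k+1)$. There \eqref{eq:env1} gives $\ell-q_W\le X_W(f)+\Lambda k^{1/2}$. By \eqref{eq:xi} and Lemma~\ref{lem:first}, this part is contained in
\[
B=B_k\cap\{|x|\le\Lambda,\ \|f\|_\infty\le\Lambda h,\ \|f\|_n^2\le\Lambda/h\},
\]
which depends only on $\theta^{\cR}$. The prior density of $x$ is at least $e^{-\Lambda}$ on $\{|x|\le\Lambda\}$, and $\omega_n\ge e^{-\Lambda}$. Lemmas~\ref{lem:average} and~\ref{lem:visits} show that the expected contribution of this part to $\mI(\Omega_n)\int e^{\ell-q_W}dQ_W$ is at most
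\[
e^{\Lambda k^{1/2}}\,\Pi(B_k)\le\exp(\Lambda k^{1/2}-k^{2/3}/\Lambda).
\]
For a large enough power $\Lambda_2$, the sum over $k>\Lambda_2$ is negligible relative to \eqref{eq:denom}. By Markov's inequality, the posterior concentrates on $\nu\le\Lambda_2$, and hence on $\mathcal E\le\Lambda$. So, for some $\Lambda_3\ge\Lambda_0$ and with $G=G(\Lambda_3)$, it concentrates on
\[
\Theta_2=G\cap\{\|u\|_\infty\le C,\ \|f^\circ\|_n^2\le\Lambda_3\}.
\]

\emph{Step 3: there are no excursions.} On $\Theta_2$, the curve $\theta$ is bounded and $\theta^{(r-1)}$ has oscillation at most $\Lambda$, so $\beta$ is $\Lambda$-Lipschitz. The components of $\cK_j$ have length at least $c$. It follows that $\|f^\circ\|_\infty\le\Lambda n^{-1/3}\le\Lambda h^{4/3}$. By \eqref{eq:decomp}, $\|u\|_\infty\le\Lambda h^{4/3}$ and $\|u\|_n^2+\Gamma_{[0,1]}\le\Lambda/h$. The right side of \eqref{eq:quad}, with $F=[0,1]$, is thus at most $\Lambda h^{1/3}$. The term $\rho$ is also negligible, since \eqref{eq:omega} and the bounds following \eqref{eq:decomp} give
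\[
|U(\rho)|\le\Lambda h^m\{(nh^m)^{1/2}+1\}\le\Lambda h^{1/4},\qquad
|(\rho,u)_n|+\|\rho\|_n^2\le\Lambda nh^{2m}h^{4/3}\le\Lambda h^{1/3}.
\]
Therefore
\begin{equation}\label{eq:final}
\ell=q_\emptyset+X_\emptyset(f^\circ)+o(1)\qquad\text{uniformly on }\Theta_2.
\end{equation}
We have $\Theta_2\cap\cC=G\cap\cC$. This set has $Q_n$-mass at least $c$, and $X_\emptyset(f^\circ)=0$ on it. The rest of $\Theta_2$ lies in
\[
B=\{x\in\cX,\ 0<\|f^\circ\|_\infty\le\Lambda h,\ \|f^\circ\|_n^2\le\Lambda_3\}.
\]
The volume of $\cX$ is at most $\Lambda\omega_n$. Lemmas~\ref{lem:band} and~\ref{lem:average} now give
\[
\E\Big\{\mI(\Omega_n)\int_Be^{X_\emptyset(f^\circ)}dQ_n\Big\}\le\Lambda h^{3/4}\to0.
\]
Together with \eqref{eq:final}, this proves $\|\Pi_n-Q_n(\cdot\mid G\cap\cC)\|_{\rm TV}\to_p0$.

Parts (a) and (b) follow from \eqref{eq:decomp}, $G\cap\cC=G\cap\cA$ and $Q_n(G)\to1$. For (c), the law of $\theta^{\cS}$ under $Q_n(\cdot\mid\cC)$ has density $\Pi_x(\cC)/Q_n(\cC)$ relative to its law under $Q_n$. By Lemma~\ref{lem:band}, this density tends to one uniformly on $\{x\in\cX\}$, whose $Q_n$-mass tends to one. All bounds are uniform over $\Theta(L,\kappa)$. $\blacksquare$

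\medskip
\noindent\textbf{Proof of Theorem \ref{thm:normal}}:

Let $\mathcal L\psi=\psi_j(t)$ with $t\in\cS_j$ in cases (i) and (ii), where $t$ is the true transition time in case (ii). In case (iii), let $\mathcal L\psi=\int_0^t(D\psi)_j$. Let $v_n$ be the $Q_n$-variance of $\mathcal L\phi$, and let $g_n$ represent $v_n^{-1/2}\mathcal L$, so that $\|g_n\|_{\cH}^2+\|Dg_n\|_n^2=1$. By Theorem~\ref{thm:main}(c) and \eqref{eq:mean}, the posterior law of $v_n^{-1/2}\mathcal L\phi$ merges in total variation with $N(e_n,1)$, where
\begin{equation}\label{eq:en}
e_n=U(Dg_n)-\langle\theta_0,g_n\rangle_{\cH}.
\end{equation}
On $G\cap\cC$, the difference $\chi-\chi_0$ equals $\mathcal L\phi$ in case (i) and is given by \eqref{eq:cross} in case (ii). In case (iii) it equals $\mathcal L\phi+O(\Lambda h^{2m})=\mathcal L\phi+o(n^{-1/2})$. We take $\sigma_n=v_n^{1/2}$, divided by $|\theta_{0j}'(t)|$ in case (ii). It remains to find the limits of $v_n$ and $e_n$.

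\emph{Bias.} Let $g$ be a weak limit point of $g_n$ in $\cH$. Since $\|Dg_n\|_2\to0$, we have $Dg=0$. Then $\langle g_n,g\rangle_{\cH}=\langle g_n,g\rangle_\emptyset=v_n^{-1/2}\mathcal Lg=0$, so $g=0$. Hence $\langle\theta_0,g_n\rangle_{\cH}\to0$. This argument does not use C4 and allows $t\in\cS_j$ to vary with $n$.

\emph{Posterior variance.} We have $v_n=1/\Psi(n)$, where
\[
\Psi(s)=\min\Big\{\|\psi\|_{\cH}^2+s\int_0^1\psi^\top DID\,\psi:\ \mathcal L\psi=1\Big\}.
\]
In case (iii), $s/\Psi(s)=\sup_\psi\{2\mathcal L\psi-\int\psi^\top DID\psi-\|\psi\|_{\cH}^2/s\}$. As $\cH$ is dense in $L^2$, this increases to the integral in the theorem.

In cases (i) and (ii), rescale time about $t$ by $s^{-1/(2r)}$. We claim that $s^{-\gamma}\Psi(s)$ tends to
\[
\Psi_\infty=\inf\Big\{\int_{\mathbb R}\big(|\psi^{(r)}|^2+\psi^\top D^\pm I(t)D^\pm\psi\big)dy:\ \psi_j(0)=1\Big\},
\]
where $D^\pm$ is the right limit of $D$ at $t$ for $y>0$ and the left limit for $y<0$. For the lower bound, discard the coordinates that are inactive on both sides of $t$. The other coordinates of the rescaled minimizers are bounded in the order-$r$ Sobolev norm on compact sets, so weak lower semicontinuity and C4 apply. For the upper bound, any compactly supported $\psi$ can be rescaled to a test function, and such functions suffice for the infimum. Indeed, on a half-line where a coordinate is active, it lies in the Sobolev space and can be cut off. On a half-line where it is inactive, replace it beyond a fixed point by its Taylor polynomial of degree $r-1$, which does not increase the integral. Then cut it off between distances $R$ and $2R$, at cost $O(1/R)$.

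The limit is finite, and it is positive by Lemma~\ref{lem:gauss}(a). If $D$ is constant near $t$, the Fourier transform gives
\[
\frac1{\Psi_\infty}=\frac1{2\pi}\int_{\mathbb R}\big[\{y^{2r}\,\mathrm{Id}+I_{\rm act}(t)\}^{-1}\big]_{jj}\,dy=\frac{[I_{\rm act}(t)^{-\gamma}]_{jj}}{2r\sin\{\pi/(2r)\}}.
\]

\emph{Sampling variance.} We have shown that $\Psi(sn)/\Psi(n)\to s^a$ for every $s>0$, with $a=\gamma$ in cases (i) and (ii) and $a=1$ in case (iii). Put $b_n=\|Dg_n\|_n$. The minimizer for $\Psi(n)$ is proportional to $g_n$. Using it as a test function gives
\[
\Psi(sn)/\Psi(n)\le1-b_n^2+sb_n^2.
\]
Every limit point $b$ of $b_n$ thus satisfies $s^a\le1+b^2(s-1)$ for all $s>0$, which forces $b^2=a$. The martingale $U(Dg_n)$ has jumps $O(h^m)$ by Lemma~\ref{lem:gauss}(a), and predictable variation $b_n^2+o_p(1)$. The martingale central limit theorem \cite{ag} gives $e_n\to_dN(0,a)$. $\blacksquare$

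\medskip
\noindent\textbf{Proof of Theorem \ref{thm:ci}}:

The first assertions of (a) follow from $\Pi_n(G\cap\cC)\to_p1$ and \eqref{eq:cross}. By Theorem~\ref{thm:main}(c), uniformly in $t\in\cS_j$, the two posterior quantiles of $\theta_j(t)$ are
\[
\theta_{0j}(t)+v_n(t)^{1/2}\{e_n(t)\pm z+o_p(1)\},
\]
where $v_n(t)\le Ch^{2m}$ and $e_n(t)$ is given by \eqref{eq:en}. The quantiles of $\beta_j(t)$ are their images under the non-decreasing 1-Lipschitz map $\zeta(\cdot,\alpha_j)$. So the interval has length $O_p(\epsilon_n)$, and it can miss $\beta_{0j}(t)$ only if $|e_n(t)|\ge z-o_p(1)$. At the boundedly many transition times $t^*$ we have $e_n(t^*)=O_p(1)$, and \eqref{eq:cross} gives the same two conclusions for their intervals.

Now let $t\notin\cS_j$. If $t\in\cK_j$, the interval is $\{0\}$. Otherwise let $t^*$ be the nearest point of $\cT_j$. On $G\cap\cC$, the value $\beta_j(t)$ lies between $0$ and $\beta_j(t^*)$. The length is again $O_p(\epsilon_n)$, uniformly in $t$, and the interval can miss zero only if $|e_n(t^*)|\ge z-o_p(1)$. This completes (a).

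For (b), take any sequence of parameters in $\Theta(L,\kappa)$ and of times in the corresponding $\cS_j$. Along a subsequence, $b_n\to b\in[0,1]$ and $\langle\theta_0,g_n\rangle_{\cH}\to d$, with $|d|\le L(1-b^2)^{1/2}$. By the martingale central limit theorem, $e_n\to_dbN-d$ with $N$ standard normal. For fixed $\theta_0$ we have $d=0$, so $|bN-d|\le|N|$. In general, $|bN-d|\le(N^2+L^2)^{1/2}$. With the respective choices of $z$, both bounds give $\limsup\Pr\{|e_n|\ge z-o_p(1)\}\le\xi$. Part (c) is immediate from Theorem~\ref{thm:normal}. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}}:

Let $t$ be the time in case (i) or the true transition time in case (ii). Take a smooth compactly supported $\psi$ with $\psi(0)=1$, and obtain $\theta_{1n}$ by adding $\delta h^m\psi\{(\cdot-t)/h\}$ to $\theta_{0j}$. The perturbation has $\cH$-norm at most $C\delta$ and vanishing $C^1$ norm. For small $\delta$ and large $n$, therefore, $\theta_{1n}$ belongs to $\Theta(L,\kappa)$ and has the same sign patterns as $\theta_0$. The value of $\chi$ changes by at least $c\delta h^m$, by \eqref{eq:cross} in case (ii).

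Keep the baseline hazard and the law of $(Z,T^c)$ fixed, and put $y=Z^\top(\beta_{1n}-\beta_0)$. The Kullback--Leibler divergence between the two laws of the data on $[0,1]$ is
\[
n\,\E\int_0^1Y(s)\lambda_0(s)e^{Z^\top\beta_0(s)}\{e^{y(s)}-1-y(s)\}\,ds\le Cn\delta^2h^{2m+1}\le C\delta^2.
\]
Their total variation distance is thus at most $C\delta$, and the first claim is Le Cam's two-point bound. An interval with the stated coverage contains both values of $\chi$ with probability at least $1-2\xi-C\delta$ under $\theta_0$. Taking $\delta$ small, depending on $\xi$, proves the second claim. $\blacksquare$

\end{document}
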